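# A Liouville Theorem for Equilibrium Propagation and Coupled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equilibrium propagation (EP) and coupled learning (CL) are known to conserve a mass in the conductances. We ask whether they also conserve a volume. Let $\Delta(\kappa)$ be the determinant of the grounded Laplacian of a linear network. When the output currents are prescribed, the contrastive update preserves $\Delta^2\,d\kappa$ at every nudge. Feeding the error back changes this volume at an explicit rate, which stays bounded when the hidden part of the network degenerates. We deduce that training creates $j$ hidden modes softer than $\delta$ with probability $O(\delta^{3j})$, and that this exponent is sharp. In particular, for almost every initialization, a circuit can only come apart at an output. With one output and inconsistent data, CL almost surely keeps a circuit of any topology connected if the nudge is nonpositive, and always disconnects it in finite time if the nudge is positive. With two outputs, both rules can cut off an output while conserving the mass exactly.

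## 1. Introduction

Equilibrium propagation [1] and coupled learning [2] train a physical network by letting each edge compare two equilibrium states. The resulting dynamics are non-convex, and few exact statements about them hold on every topology. One is due to McGinnis, Kline and Mori [3]: at zero nudge, both rules conserve the mass $K=\frac12\sum_e\kappa_e^2$ of the conductances. Dangol [4] showed that each sector separated by the inputs has its own mass, and found further invariants for edges in series and in parallel. Like the conservation laws of neural networks [5], these are conserved *functions*, and they constrain one trajectory at a time.

Mechanics has a second kind of conservation law, Liouville's theorem, which constrains an ensemble of trajectories. We ask whether physical learning has one. Ordinary volume is a poor candidate, because the divergence of the learning field is singular wherever a part of the network is about to detach. We show that a single weight, the square of Kirchhoff's polynomial, removes the singularities caused by hidden nodes. The weight does not depend on the data, the outputs or the nudge.

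This bears on a difficulty raised in [3]. Conductances reach zero during training. The mass prevents all of them from doing so, but it does not obviously prevent the circuit from breaking into pieces, after which the update is undefined. Reference [3] treats crossbars and a single bridge, leaves general topologies open, and reports simulations in which a positive nudge cuts off every output. Other convergence results for networks with hidden nodes avoid the issue by starting near a solution with positive conductances [6], or by keeping the conductances away from zero [7]. Our results follow the dynamics through any number of edge deaths on any topology. They also limit the soft modes that training is known to produce [8]: a very soft mode that the outputs cannot see is rare, with a universal exponent.

Two ideas are borrowed. The first is that $\Delta$ times the drop across an edge does not depend on the conductance of that edge. This is a classical consequence of the Sherman–Morrison formula, used for another purpose in [4, Lemma 3]. The second is to use a conserved measure to show that almost every trajectory avoids a singular set, as in celestial mechanics [9, 10] and Bohmian mechanics [11]. To our knowledge, the volume law and its consequences below are new.

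**The paper is organized as follows.** Section 2 fixes the framework. Section 3 proves the volume law and shows that it singles out Ohm's law. Subsection 4.1 carries the law through edge deaths and proves the estimate on soft modes. Subsection 4.2 combines volume and mass to study the loss of outputs.

## 2. Mathematical Set-Up

**Linear Networks.** Let $v\in\mathbb R^I$ be the input and $x\in\mathbb R^N$ the unclamped state variables. Each edge $e\in E=\{1,\dots,M\}$ has a conductance $\kappa_e$ and a drop $x_e=d_e\cdot x+b_e\cdot v$. The energy is $\frac12\sum_e\kappa_ex_e^2$ and the output is $Q^\top x\in\mathbb R^O$. We assume that the $d_e$ span $\mathbb R^N$ and that $Q$ has full column rank. Put

$$
L=\sum_e\kappa_ed_ed_e^\top,\qquad \Delta=\det L,\qquad Z=Q^\top L^{-1}Q.
$$

Let $U\subset\mathbb R^M$ be the open set where $L$ is positive definite, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $L$.

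The main case is a *circuit*. Here $x$ lists the voltages of the non-input nodes, $x_e$ is a voltage drop, and $Q$ selects the output nodes. Ground counts as an input. Inputs and outputs are *terminals*, and the other nodes are *hidden*. By the matrix-tree theorem, $\Delta$ is the weighted count of spanning forests rooted at the inputs. A vector $\kappa\ge0$ lies in $U$ exactly when every node is joined to an input by edges of positive conductance, and we then call the circuit *connected*. The diagonal entries of $Z$ are the effective resistances from the outputs to the set of inputs.

The framework also covers unstressed spring networks in linear response, for which $\kappa\in U$ means infinitesimal rigidity.

**Learning Dynamics.** From now on $x$ is the free state, which minimizes the energy. Given a target $w$, the error is $r=Q^\top x-w$. The response to an output current $u$ is $y=L^{-1}Qu$, with drops

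$$
y_e=d_e\cdot y=z_e\cdot u,\qquad z_e:=Q^\top L^{-1}d_e.
$$

EP takes $u=r$. CL takes $u=Z^{-1}r$, so that $Q^\top y=r$. Comparing $x$ with the nudged state $x-\eta y$ gives

$$
\dot\kappa_e=F_e(\kappa):=\Big\langle x_ey_e-\frac\eta2\,y_e^2\Big\rangle, \tag{2.1}
$$

where $\langle\cdot\rangle$ averages over a fixed finite set of examples $(v,w)$. This is the convention of [3, §4.2]: $\eta>0$ nudges toward the target, and $\eta=0$ also describes symmetric clamping. Since $\sum_e\kappa_ex_ed_e=0$, we recover the mass law of [3],

$$
\dot K=-\frac\eta2\,\langle u\cdot Zu\rangle. \tag{2.2}
$$

**Vanishing Conductances.** Training starts at $\kappa(0)\in(0,\infty)^M$. As in [3], an edge is removed for good when its conductance reaches zero. Thus (2.1) applies to the *living* edges $S(t)=\{e:\kappa_e(t)>0\}$. This defines a unique trajectory in $U$ on a maximal interval $[0,T_*)$, and we call $T_*$ the *lifetime*. If $T_*<\infty$ and $\kappa(t)$ has a limit at $T_*$, then $\Delta$ vanishes at that limit.

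**Lemma 2.1.** *There is a constant $C_0$, depending only on the $d_e$, the $b_e$ and $Q$, such that for every $\kappa\ge0$ in $U$ and every $e$,*

$$
|x|+|x_e|\le C_0|v|,\qquad |Z^{-1}z_e|\le C_0.
$$

*Proof.* By continuity we may assume $\kappa>0$. We use the following fact [12]: the solution of a positively weighted least-squares problem of full column rank is a convex combination of the solutions of its nonsingular square subsystems. Those solutions are linear in the data and do not involve the weights. This bounds $x$, and hence $x_e$.

For $q\in\mathbb R^O$, the vector $y=L^{-1}QZ^{-1}q$ minimizes $\sum_e\kappa_e(d_e\cdot y)^2$ subject to $Q^\top y=q$. This is a least-squares problem on $\ker Q^\top$ with data linear in $q$. Hence $|q\cdot Z^{-1}z_e|=|d_e\cdot y|\le C_0|q|$. ∎

## 3. Conservation of Volume

### 3.1. The Volume Law for EP and CL

Write $\partial_e=\partial/\partial\kappa_e$ and $R_e=d_e\cdot L^{-1}d_e$. Differentiating the equilibrium equation gives $\partial_ex=-x_eL^{-1}d_e$. Together with $\partial_eL=d_ed_e^\top$, this yields

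$$
\partial_e\Delta=R_e\Delta,\qquad \partial_ex_e=-R_ex_e,\qquad \partial_ez_e=-R_ez_e, \tag{3.1}
$$

$$
\partial_er=-x_ez_e,\qquad \partial_eZ=-z_ez_e^\top. \tag{3.2}
$$

The effective resistance $R_e$ is the quantity that blows up when the network is about to break. It cancels in the following theorem.

**Theorem 3.1 (Liouville theorem).** *Let $\eta\in\mathbb R$. If the current $u$ of each example is prescribed independently of $\kappa$, then $\partial_e(\Delta^2F_e)=0$ on $U$ for every $e$, so the flow of (2.1) on $U$ preserves $\Delta^2\,d\kappa$. For EP and CL,*

$$
\partial_e(\Delta^2F_e)=-\gamma_e\,\Delta^2,
$$

*where*

$$
\gamma_e^{\rm EP}=|z_e|^2\,\big\langle x_e(x_e-\eta y_e)\big\rangle,\qquad
\gamma_e^{\rm CL}=(z_e\cdot Z^{-1}z_e)\,\big\langle (x_e-y_e)(x_e-\eta y_e)\big\rangle.
$$

*Proof.* By (3.1), neither $\Delta x_e$ nor $\Delta z_e$ depends on $\kappa_e$. In the expression

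$$
\Delta^2F_e=\Big\langle(\Delta x_e)(\Delta z_e\cdot u)-\frac\eta2(\Delta z_e\cdot u)^2\Big\rangle,
$$

the derivative $\partial_e$ therefore acts only on $u$. This gives

$$
\partial_e(\Delta^2F_e)=\Delta^2\big\langle(x_e-\eta y_e)\,z_e\cdot\partial_eu\big\rangle.
$$

For prescribed currents, $\partial_eu=0$. By (3.2), $\partial_eu=-x_ez_e$ for EP and $\partial_eu=-(x_e-y_e)Z^{-1}z_e$ for CL. ∎

The identity holds edge by edge. Suppose that only the edges in a set $S$ are trained, while the others are held at fixed values, possibly zero. Let $\phi^S_t$ be the resulting flow of the trained coordinates. Its divergence is $-\sum_{e\in S}\gamma_e-\frac{d}{dt}\log\Delta^2$, so

$$
\Delta(\kappa(t))^2\,\det D\phi_t^S=\Delta(\kappa(0))^2\,\exp\Big(-\int_0^t\sum_{e\in S}\gamma_e\,ds\Big). \tag{3.3}
$$

Thus the volume law survives both finite nudges and untrained edges, each of which breaks conservation of mass.

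By Lemma 2.1, $\|Z\|\le\zeta$ implies $|z_e|\le C_0\zeta$ and $z_e\cdot Z^{-1}z_e\le C_0^2\zeta$. Also, $|y_e|\le C_0\zeta|r|$ for EP and $|y_e|\le C_0|r|$ for CL. Hence there are positive constants $V$ and $\Lambda$, depending on the network, the data, $\eta$ and $\zeta$, such that

$$
\max_e|F_e|\le V,\qquad\sum_e|\gamma_e|\le\Lambda\qquad\text{whenever }\kappa\ge0,\ \kappa\in U,\ \|Z\|\le\zeta. \tag{3.4}
$$

No lower bound on $\lambda_1$ is needed. For CL, $V$ does not depend on $\zeta$.

**Example 3.2 (Volume contracts with the error).** Consider EP at $\eta=0$ with $n$ examples. The stacked errors obey $\dot{\mathbf r}=-\Theta\mathbf r$, where $\Theta=n^{-1}(D\mathbf r)(D\mathbf r)^\top$. By (3.2), $\sum_e\gamma_e=\operatorname{tr}\Theta$. Weighted volume in parameter space therefore contracts exactly as fast as volume contracts under this linear equation for the errors.

With one example and one output, $\dot r=-r\sum_e\gamma_e$. In that case EP preserves $\Delta^2|r|^{-1}d\kappa$ on $\{r\ne0\}$. Since $F^{\rm CL}=F^{\rm EP}/Z$, CL preserves $Z\Delta^2|r|^{-1}d\kappa$.

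**Example 3.3 (Other parameterizations).** Reparameterizing the edges, or giving them different learning rates, leads to $\dot\kappa_e=m_e(\kappa_e)F_e$ with $m_e>0$. Theorem 3.1 then holds with weight $\Delta^2/\prod_em_e$ and rates $m_e\gamma_e$. Training the resistances $\rho_e=1/\kappa_e$ corresponds to $m_e=\kappa_e^4$, and the measure becomes $(\Delta\prod_e\rho_e)^2\,d\rho$.

### 3.2. The Role of Ohm's Law

The mass is conserved for any elements whose current has the form $\kappa\varphi(\omega)$, where $\omega$ is the voltage drop [3]. A conserved volume is more selective, even for a voltage divider. Its output $\mu$ solves

$$
\kappa_1\varphi(v_1-\mu)+\kappa_2\varphi(v_2-\mu)=0,
$$

and its zero-nudge update with prescribed current $u$ is $-u\nabla_\kappa\mu$.

**Theorem 3.4.** *Let $\varphi\in C^2(\mathbb R)$ satisfy $\varphi(0)=0$ and $\varphi'>0$. Suppose a positive $C^1$ function $p$ on $(0,\infty)^2$ satisfies $\operatorname{div}(p\nabla_\kappa\mu)=0$ for all inputs $(v_1,v_2)$. Then $\varphi$ is linear.*

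*Proof.* Put $\omega_i=v_i-\mu$, $h_1=\sum_i\kappa_i\varphi'(\omega_i)$ and $h_2=\sum_i\kappa_i\varphi''(\omega_i)$. Then $\partial_i\mu=\varphi(\omega_i)/h_1$. After one more differentiation, the hypothesis becomes

$$
\sum_i\varphi(\omega_i)\,\partial_i\log p=\frac2{h_1}\sum_i\varphi(\omega_i)\varphi'(\omega_i)-\frac{h_2}{h_1^2}\sum_i\varphi(\omega_i)^2.
$$

Fix $\omega\ne0$ and take $\kappa=(1,\varepsilon)$ with $\varepsilon$ small. Choose the inputs so that $\omega_2=\omega$ and $\varphi(\omega_1)=-\varepsilon\varphi(\omega)$. The left side is then $\varphi(\omega)$ times a function of $\varepsilon$ alone. Dividing by $\varphi(\omega)$ and letting $\varepsilon\to0$ shows that

$$
\frac{2\varphi'(\omega)}{\varphi'(0)}-\frac{\varphi''(0)\,\varphi(\omega)}{\varphi'(0)^2}
$$

does not depend on $\omega$. Its derivative at $0$ is $\varphi''(0)/\varphi'(0)$, so $\varphi''(0)=0$. It follows that $\varphi'$ is constant. ∎

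## 4. Applications of the Volume Law

### 4.1. Soft Modes and Hidden Nodes

This subsection applies to every linear network, to both rules, and to every $\eta$. Let $\kappa(0)$ be random, with a density $p_0\le H\Delta^2$ of bounded support. Any bounded density with compact support in $(0,\infty)^M$ qualifies. Fix $\zeta>0$ and set

$$
\tau=\min\big(T_*,\ \inf\{t<T_*:\|Z(t)\|>\zeta\}\big).
$$

Before time $\tau$, a unit eigenvector $\psi$ of $L$ with eigenvalue $\lambda$ satisfies $|Q^\top\psi|^2\le\zeta\lambda$. In this sense, any soft mode present before $\tau$ is hidden from the outputs.

Edge deaths push probability onto the faces of the orthant. We first show that the weight $\Delta^2$ controls the density on every face.

**Lemma 4.1.** *Let $t>0$, $S\subset E$ and $q=M-|S|$. For every Borel set $\Omega\subset(0,\infty)^S$,*

$$
\mathbb P\big(t<\tau,\ S(t)=S,\ \kappa_S(t)\in\Omega\big)\le He^{\Lambda t}(Vt)^q\int_\Omega\Delta^2\,d\kappa_S,
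$$

*where $\Delta$ is evaluated with $\kappa_e=0$ for $e\notin S$.*

*Proof.* We reconstruct the initial state from the present state and the times of death. Fix an ordering $e_1,\dots,e_q$ of $E\setminus S$, and put $S_i=E\setminus\{e_1,\dots,e_i\}$. Regard $\mathbb R^{S_i}$ as a coordinate subspace of $\mathbb R^M$. The flow $\phi^{S_i}$ is smooth on $U\cap\mathbb R^{S_i}$, with no constraint on signs.

Given $\kappa\in U\cap\mathbb R^S$ and real numbers $t_1,\dots,t_q$, set $t_0=0$ and

$$
\kappa^q=\phi^{S_q}_{t_q-t}(\kappa),\qquad\kappa^{i-1}=\phi^{S_{i-1}}_{t_{i-1}-t_i}(\kappa^i)\quad(i=q,\dots,1).
$$

The map $\Psi(\kappa,t_1,\dots,t_q)=\kappa^0$ is defined and smooth on an open subset of $\mathbb R^S\times\mathbb R^q$.

Its Jacobian can be computed one step at a time. The step $(\kappa^i,t_i)\mapsto\kappa^{i-1}$ leaves $t_1,\dots,t_{i-1}$ unchanged. Its derivative is $D\phi^{S_{i-1}}$ composed with a square matrix whose columns are the coordinate vectors of $\mathbb R^{S_i}$ and the vector $-(F_e(\kappa^i))_{e\in S_{i-1}}$. That matrix has determinant $\pm F_{e_i}(\kappa^i)$. Now apply (3.3) to each flow. The factors of $\Delta^2$ telescope, leaving

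$$
\Delta(\kappa^0)^2\,|\det D\Psi|=\Delta(\kappa)^2\,\prod_{i=1}^q|F_{e_i}(\kappa^i)|\ \exp\Big(\sum_{i=0}^q\int_{t_i}^{t_{i+1}}\sum_{e\in S_i}\gamma_e\,ds\Big),
$$

where $t_{q+1}=t$.

Let $\mathcal A$ be the set of arguments with $\kappa\in\Omega$ and $0\le t_1\le\dots\le t_q\le t$ whose reconstructed path is nonnegative and satisfies $\|Z\|\le\zeta$. By the area formula and (3.4),

$$
\int_{\Psi(\mathcal A)}p_0\le\int_{\mathcal A}(p_0\circ\Psi)\,|\det D\Psi|\le He^{\Lambda t}V^q\,\frac{t^q}{q!}\int_\Omega\Delta^2\,d\kappa_S.
$$

The first inequality needs neither injectivity nor a nonzero Jacobian, so tangential and simultaneous deaths are included. Every initial state in the event of the lemma lies in $\Psi(\mathcal A)$ for at least one ordering. Summing over the $q!$ orderings finishes the proof. ∎

**Theorem 4.2 (Cubic law).** *For every $T>0$ there is a constant $C$ such that, for $1\le j\le N$ and all $\delta>0$,*

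$$
\mathbb P\big(\lambda_j(t)\le\delta\ \text{ for some } t\le T\text{ with }t<\tau\big)\le C\delta^{3j}.
$$

*The constant depends on the network, the data, $\eta$, $\zeta$, $T$ and $p_0$.*

*Proof.* It suffices to treat small $\delta$. For $B\subset E$, let $\operatorname{cork}B$ be the codimension of $\operatorname{span}\{d_e:e\in B\}$. Let $c_0$ be the least nonzero eigenvalue among all the matrices $\sum_{e\in B}d_ed_e^\top$. Put

$$
\varepsilon=2\delta/c_0,\qquad B(t)=\{e:\kappa_e(t)>\varepsilon\}.
$$

If $\operatorname{cork}B(t)<j$, then $\lambda_j(t)\ge c_0\varepsilon>\delta$. The times $t<\tau$ with $\operatorname{cork}B(t)\ge j$ form a relatively closed set. Let $\sigma$ be the first of them, or $\infty$ if there is none. We must show that $\mathbb P(\sigma\le T)\le C\varepsilon^{3j}$.

*A volume estimate.* By (3.4), all conductances are bounded by a constant $\kappa_{\max}$ before time $\min(T,\tau)$. Let $\Omega_{S,m}$ consist of those $\kappa\in(0,\kappa_{\max}]^S$ for which some $W\subset S$ satisfies

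$$
|W|\ge m,\qquad\max_{e\in W}\kappa_e\le2\varepsilon,\qquad\operatorname{cork}(S\setminus W)\ge j.
$$

This set has volume $O(\varepsilon^m)$. On it, $j$ eigenvalues of $L$ are $O(\varepsilon)$ and the rest are bounded. Hence

$$
\int_{\Omega_{S,m}}\Delta^2\,d\kappa_S\le C\varepsilon^{2j+m}. \tag{4.1}
$$

*Early times.* If $\sigma\le\varepsilon/V$, then $W=E\setminus B(\sigma)$ shows that $\kappa(0)\in\Omega_{E,j}$. By (4.1), this has probability $O(\varepsilon^{3j})$.

*Later times.* Suppose $\varepsilon/V<\sigma\le T$. Take $s\in[\sigma-\varepsilon/V,\sigma)$ and put $W=S(s)\setminus B(\sigma)$. The speed bound gives $\kappa_e(s)\le2\varepsilon$ on $W$. Since $\operatorname{cork}S(s)=0$, we have $|W|\ge j$. We claim that $|W|\ge j+1$.

Suppose instead that $|W|=j$. Then each $e\in W$ is needed for $S(s)$ to span. So there is a unique $\xi$ with $d_e\cdot\xi=1$ and $d_f\cdot\xi=0$ for all other $f\in S(s)$. Throughout $[s,\sigma]$ we have $L\xi=\kappa_ed_e$, and therefore

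$$
\kappa_e=\xi\cdot L\xi>0,\qquad\kappa_ey_e=u\cdot Q^\top\xi.
$$

The matrix inequality $L^{-1}\succeq\xi\xi^\top/(\xi\cdot L\xi)$ at time $s$ gives $|Q^\top\xi|^2\le2\zeta\varepsilon$. Only finitely many vectors $\xi$ can arise in a given network, so for small $\varepsilon$ this forces $Q^\top\xi=0$. Then $y_e=0$, and $\kappa_e$ is constant on $[s,\sigma]$. This holds for every $e\in W$, so $B(s)\subset B(\sigma)$. That contradicts the minimality of $\sigma$ and proves the claim.

The trajectory therefore spends time at least $\varepsilon/V$ in the sets $\Omega_{S,j+1}$. By Fubini's theorem, Lemma 4.1 and (4.1),

$$
\frac\varepsilon V\,\mathbb P\Big(\frac\varepsilon V<\sigma\le T\Big)\le\sum_S\int_0^T\mathbb P\big(s<\tau,\ S(s)=S,\ \kappa_S(s)\in\Omega_{S,j+1}\big)\,ds\le C\varepsilon^{3j+1}.
$$

Dividing by $\varepsilon/V$ completes the proof. ∎

**Corollary 4.3 (Networks break only at outputs).** *For almost every $\kappa(0)$, either $T_*=\infty$ or $\sup_{t<T_*}\|Z(t)\|=\infty$.*

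*Proof.* Suppose $T_*\le T$ and $\|Z\|\le\zeta$ on $[0,T_*)$. By (3.4), $\kappa(t)$ converges at $T_*$, so $\lambda_1(t)\to0$. By Theorem 4.2, this has probability zero when $\kappa(0)$ is uniform on a compact box in $(0,\infty)^M$. Take a countable union over boxes, $T$ and $\zeta$. ∎

**Example 4.4 (The exponent is sharp).** Join an output to an input at voltage $1$ by a conductance $\alpha$, and to ground by a conductance $\beta$. Add a path from the output to ground with $j$ hidden nodes and conductances $\kappa_0,\dots,\kappa_j$. Take $w=3/5$ and $\eta=0$.

With $g=(\sum_i\kappa_i^{-1})^{-1}$, we have $Z=(\alpha+\beta+g)^{-1}$, and the output voltage is $\mu=\alpha Z$. The path evolves by

$$
\dot\kappa_i=\mu Yg^2/\kappa_i^2,
$$

where $Y=Zr$ for EP and $Y=r$ for CL. The differences $\kappa_i^3-\kappa_l^3$ are therefore conserved, as observed in [4].

Fix a small $s>0$, and draw $\alpha,\beta\in[1-s,1+s]$ and $\kappa_i\in[s,2s]$ uniformly. While $\alpha,\beta\in[0.9,1.1]$, we have $Z<1$ and $\mu Y\le-c<0$. Since $g\ge\min_i\kappa_i/(j+1)$, the weakest path edge dies within time $O(s)$. During that time $\alpha$ and $\beta$ move by $O(s)$, so they stay in $[0.9,1.1]$.

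Almost surely only one edge dies at that moment, and the circuit remains connected. The path then has $\kappa_i^3=\kappa_i(0)^3-\min_l\kappa_l(0)^3$. For small $\delta$, all these numbers are at most $(\delta/4)^3$ with probability at least $c'\delta^{3j}$. On that event the hidden block of $L$ has norm at most $\delta$, so $\lambda_j\le\delta$. Thus Theorem 4.2 is sharp for every $j$, with $T=\zeta=1$.

If the initial $\kappa_i$ are all equal, they die together and isolate the hidden nodes. So the null set in Corollary 4.3 cannot be removed.

### 4.2. Disconnection of Outputs

It remains to ask when an output can be lost. For a single constraint, the volume law controls the trajectory all the way to $t=\infty$.

**Theorem 4.5.** *Consider a linear network with one output and one example, trained by EP or CL at $\eta=0$. For almost every $\kappa(0)$, we have $T_*=\infty$, and $\kappa(t)$ converges to a point with $\Delta>0$. Moreover, either $r\to0$ exponentially, or the trajectory comes to rest at a point where $\partial_er=0$ on every living edge.*

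*Proof.* We may assume $r(0)\neq0$. The error then keeps its sign, because it solves a scalar linear equation. Choose a rational $t_0\in(0,T_*)$ after the last edge death, and let $S=S(t_0)$. On $\mathbb R^S$, define

$$
P_e=\operatorname{sign}(r(0))\,(\Delta x_e)(\Delta z_e).
$$

This vector field is polynomial. It is divergence-free by (3.1) and tangent to spheres by the mass law. Its flow $\psi_\theta$ is therefore complete, and preserves Lebesgue measure on each ball centered at the origin.

The EP field is $|r|\Delta^{-2}P$, and the CL field is $Z^{-1}$ times this. Hence $\kappa(t)=\psi_{\theta(t)}(\kappa(t_0))$, where $\theta(t)$ increases to some $\theta_*\le\infty$ as $t\uparrow T_*$. If $P(\kappa(t_0))=0$, the trajectory is at rest and $\partial_er=0$ on $S$. Otherwise $P$ never vanishes on the orbit, and $|r|$ strictly decreases.

If $\theta_*=\infty$, this monotonicity shows that $\kappa(t_0)$ is not recurrent for $\psi$. By Poincaré's recurrence theorem, such points form a null set in $\mathbb R^S$. Apply Lemma 4.1 and take a countable union over $S$, $t_0$, $\zeta$ and boxes of initial states. It follows that this case occurs only for a null set of initial states.

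If $\theta_*<\infty$, then $\kappa(t)\to\kappa^*=\psi_{\theta_*}(\kappa(t_0))$, and $P(\kappa^*)\ne0$. Since $x_e$ is bounded and $\Delta z_e$ is a polynomial, $|P|\le C\Delta$ along the trajectory. Thus $\Delta(\kappa^*)>0$, which forces $T_*=\infty$. Finally, $\dot r/r$ tends to a negative constant because $P(\kappa^*)\ne0$. ∎

**Remark 4.6.** In the setting of [3, Theorem 4.1], the inputs are at voltages $0$ and $1$, and $w\in(0,1)$. An output voltage that starts in $(0,1)$ stays there. The output's component in the living circuit, with the inputs deleted, is then adjacent to both inputs. By the maximum principle, an edge from that component to ground has $x_ez_e\neq0$. So for almost every initialization, training converges to a connected solution, however many edges die.

We now turn to CL on circuits with arbitrary batches. The tool is a version of the mass law for the weak edges alone.

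**Lemma 4.7.** *Consider CL on a circuit. Suppose $E=W\sqcup B$, with $\kappa_e\le\varepsilon$ on $W$ and $\kappa_e\ge\ell>0$ on $B$. Suppose also that no path in $B$ joins an output to another terminal. Then $K_W=\frac12\sum_{e\in W}\kappa_e^2$ satisfies*

$$
\Big|\dot K_W+\frac\eta2\langle r\cdot Z^{-1}r\rangle\Big|\le C_1\frac{\varepsilon^2}{\ell},
$$

*where $C_1$ depends only on the graph, the data and $\eta$.*

*Proof.* Fix an example, and extend $y$ by zero to the inputs. In each component of the graph with edge set $B$, choose a root, taking a terminal if there is one. Define $\tilde y$ by subtracting from $y$ its value at the root. Then $\tilde y$ has the same drops as $y$ on $B$. By hypothesis, it vanishes at every terminal.

Both $x$ and $y$ obey Kirchhoff's law at hidden nodes, so $\sum_e\kappa_ex_e\tilde y_e=\sum_e\kappa_ey_e\tilde y_e=0$. The drops $x_e$ and $y_e$ are bounded by Lemma 2.1. Moving the terms with $e\in W$ to the right gives

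$$
\Big|\sum_{e\in B}\kappa_ex_ey_e\Big|+\sum_{e\in B}\kappa_ey_e^2\le C\varepsilon\|\tilde y\|_\infty. \tag{4.2}
$$

Summing drops along a path to the root gives $\ell\|\tilde y\|_\infty^2\le M\sum_{e\in B}\kappa_ey_e^2$. Hence $\|\tilde y\|_\infty\le C\varepsilon/\ell$, and the left side of (4.2) is $O(\varepsilon^2/\ell)$. This bounds $\dot K-\dot K_W$, and (2.2) finishes the proof. ∎

**Theorem 4.8 (Threshold at zero nudge).** *Consider CL on any circuit, with any finite set of examples.*

1. *If there is one output and $\eta\le0$, then $T_*=\infty$ for almost every $\kappa(0)$.*
2. *Let $\eta>0$. Suppose the data are inconsistent, in the sense that for some $\nu>0$ and every matrix $A$,*
$$
\big\langle(Av-w)(Av-w)^\top\big\rangle\succeq\nu\,\mathrm{Id}.
$$
*Then $T_*\le C\operatorname{tr}Z(0)^{-1}$ for every $\kappa(0)$, with $C$ independent of $\kappa(0)$.*

For one output, the hypothesis of part 2 just says that no linear map fits the data.

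*Proof of 1.* Suppose $T_*<\infty$. CL has bounded speed, so $\kappa(t)$ has a limit at $T_*$. Let $B$ be the support of the limit and $W=E\setminus B$.

Suppose $B$ does not join the output to an input. Then $K_W>0$ before $T_*$, and $K_W\to0$. Near $T_*$, Lemma 4.7 applies with $\ell$ fixed and $\varepsilon^2=2K_W$. It gives $\dot K_W\ge-CK_W$, so $K_W$ cannot vanish in finite time, a contradiction.

Hence $B$ joins the output to an input. The resistance of that path bounds $Z$ on $[0,T_*)$. By Corollary 4.3, $\kappa(0)$ lies in a null set.

*Proof of 2.* Put $D=\operatorname{tr}Z^{-1}$. The free output is linear in $v$, so $\langle r\cdot Z^{-1}r\rangle\ge\nu D$. Each diagonal entry of $Z^{-1}$ is the effective conductance from an output to all the other terminals. Thus a path from an output to another terminal, with all conductances at least $\ell$, forces $D\ge\ell/M$.

Define constants recursively, starting from $a_0=1$. Given $a_k$, put $s_k=5Ma_k^2/(\eta\nu)$. Then choose $a_{k+1}>a_k$ so large that

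$$
a_{k+1}-Vs_k>M,\qquad C_1\frac{(a_k+Vs_k)^2}{a_{k+1}-Vs_k}\le\frac{\eta\nu}8.
$$

Fix $t_0<T_*$ and write $D_0=D(t_0)$. For some $k\in\{0,\dots,M\}$, the interval $(a_kD_0,a_{k+1}D_0]$ contains no conductance at time $t_0$. Let $W$ and $B$ be the edges below and above this interval. Since $a_{k+1}>M$, no path in $B$ joins an output to another terminal. For a further time $s_kD_0$, as long as the trajectory exists, Lemma 4.7 applies with

$$
\varepsilon=(a_k+Vs_k)D_0,\qquad\ell=(a_{k+1}-Vs_k)D_0.
$$

Suppose the trajectory survives this period with $D\ge D_0/2$ throughout. Then $\dot K_W\le-\eta\nu D_0/8$, so $K_W$ falls by at least $\frac58Ma_k^2D_0^2$. This is impossible, because $K_W(t_0)\le\frac12Ma_k^2D_0^2$.

So within time $s_MD_0$ of $t_0$, either the trajectory ends or $D$ is halved. Summing a geometric series gives $T_*\le2s_MD(0)$. ∎

**Remark 4.9.** In part 2, suppose that at time $T_*$ we discard the nodes no longer joined to an input and resume training. The hypothesis passes to the remaining outputs, and each restart removes at least one node. After at most $N$ restarts, and in finite total time, no output remains. This proves, for every topology, the total disconnection observed numerically in [3, §4.2].

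The restriction to one output in part 1 is necessary, even for a solvable task.

**Theorem 4.10 (Conservation of mass does not protect the outputs).** *There is a circuit with four edges and two outputs, and a single realizable example, with the following property. For an open set of initial states, both EP and CL at $\eta=0$ isolate an output in finite time.*

*Proof.* Join the first output to an input at voltage $1$ by $\alpha$, and to ground by $\beta$. Join the second output to the first by $a$, and to ground by $b$. Put $s=a+b$, $\theta=a/s$ and $m=\sqrt{a^2+b^2}$. The free outputs are $\mu$ and $\theta\mu$, where

$$
\mu=\frac{\alpha}{\alpha+\beta+s\theta(1-\theta)}.
$$

The target $(3/5,3/10)$ is realizable with $\theta=1/2$.

Let $Y_1,Y_2$ be the values of $y$ at the outputs. For CL, $Y_i=r_i$. For EP,

$$
Y_1=\frac{r_1+\theta r_2}{\alpha+\beta+s\theta(1-\theta)},\qquad Y_2=\theta Y_1+\frac{r_2}s.
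$$

The updates are $\dot\alpha=-(1-\mu)Y_1$, $\dot\beta=\mu Y_1$, $\dot a=(1-\theta)\mu(Y_1-Y_2)$ and $\dot b=\theta\mu Y_2$. Hence

$$
m\dot m=s\theta(1-\theta)\mu Y_1,\qquad s\dot\theta=\mu\big[(1-\theta)^2(Y_1-Y_2)-\theta^2Y_2\big].
$$

Consider the region where $|\alpha-1|\le h$, $|\beta-1|\le h$, $0<m\le h$ and $2/5\le\theta\le7/10$. As $h\to0$, we have $r_1\to-1/10$ and $r_2\to\theta/2-3/10$ uniformly on this region. For small $h$, $Y_1$ is therefore bounded, negative and bounded away from zero under both rules. It follows that $\dot m\le-c<0$ and $|\dot\alpha|,|\dot\beta|\le C$.

The limiting value of $r_2$ is $-1/10$ at $\theta=2/5$ and $1/20$ at $\theta=7/10$. So $\dot\theta$ points into the region at both ends. For CL this follows by substitution, and for EP it holds because the term $r_2/s$ dominates.

Start in the interior of the region with $|\alpha-1|,|\beta-1|<h/2$ and $m<ch/(2C)$. The trajectory cannot leave the region until $m$ reaches zero, which takes time at most $m(0)/c$. At that moment $a$ and $b$ vanish together. ∎

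**Remark 4.11.** No edge dies earlier in this example. The reflecting rule of [3], which allows dead edges to regrow, therefore follows the same trajectory and reaches a state in which an output voltage is undetermined. Reference [3] asks whether that rule can become ill-defined. It can, on an open set of initial states.

## 5. Discussion

Learning in a linear network has a natural volume, $\Delta^2\,d\kappa$, which changes only through feedback at the outputs. Since the weight vanishes to second order where the network degenerates, very few trajectories can approach a degeneracy that the outputs do not see. A merely bounded density would give $\delta^j$ in the proof of Theorem 4.2, and the weight improves this to the sharp $\delta^{3j}$. Outputs lack this protection, and their fate depends on their number and on the sign of the nudge.

Three questions remain open. First, the constant in Theorem 4.2 may grow exponentially with the size of the network and the training time, and it would be useful to know when it can be made uniform. Second, Lemma 4.1 relies on edge deaths being permanent. Under the reflecting rule, a reborn edge carries a singular measure back into a larger face, and we do not know whether Corollary 4.3 survives. Third, we have not decided whether zero-nudge EP with one output and several examples can lose that output in finite time. It follows the same curve as CL, but could traverse all of it in finite time.
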